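\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Rn}{\R^n}
\newcommand{\cl}{\overline}
\newcommand{\e}{\epsilon}
\newcommand{\yn}{{y_\emptyset}}
\newcommand{\lk}{\ln_\kappa}
\newcommand{\ek}{\exp_\kappa}
\newcommand{\B}[1]{{\bf (B#1)}}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title[How much surplus can screening extract?]
{How much of the surplus can multidimensional screening extract?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A monopolist sells to agents whose multidimensional types she knows only statistically. Suppose their preferences satisfy the non-negative cross-curvature condition of Figalli, Kim and McCann, as preferences linear in type do, and their marginal utilities are log-concavely distributed. We prove she can earn at least $1/e$ of the first-best surplus, whatever the dimension, the range of products, or her costs. It suffices to manufacture $1/e$ of the efficient quantity of every product and let the market clear. The constant is sharp, and improves to $(\frac n{n+1})^n$ for uniform distributions on convex bodies in $\Rn$. The proof rests on a concavity theorem of Brunn type for optimal transportation, which also shows that auctions of arbitrarily many goods to independent log-concave bidders can raise $1/e$ of the first-best welfare. We go on to prove that every locally optimal price menu sells at least the same fraction of the efficient quantity of each product, and that non-negative cross-curvature is necessary as well as sufficient for this law. We also obtain a sharp quantitative form of Armstrong's desirability of exclusion.
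\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Screening is the problem of setting terms for people whose characteristics cannot be observed. It underlies the theories of income taxation \cite{Mirrlees}, nonlinear pricing \cite{MussaRosen} \cite{Armstrong96} \cite{RochetChone} and auctions \cite{Myerson}. Consider a manufacturer (the principal) who can build computers $y$ at cost $c(y)$, and whose customers (the agents) $x$ value them at $b(x,y)$. If she could recognize each customer, she would sell him the machine maximizing $b(x,y)-c(y)$, charge what it is worth to him, and collect the entire \emph{first-best surplus} $W$. Knowing only the distribution $\mu$ of customers, she must post one price menu for all of them. How much of $W$ can she keep, and how much trade does she suppress in the attempt?

For a single good the answers are classical. If valuations have a log-concave density, or merely a monotone hazard rate, she earns at least $W/e$ and sells at least $1/e$ of the efficient quantity; see Anderson and Renault \cite{AndersonRenault} and Hartline, Mirrokni and Sundararajan \cite{HMS}. Dhangwatnotai, Roughgarden and Yan \cite{DRY} carried the revenue bound over to auctions in which each bidder's type is one number, and Kleinberg and Yuan \cite{KleinbergYuan} weakened their distributional hypothesis.

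Much less is known when types are multidimensional. Armstrong \cite{Armstrong96} and Rochet and Chon\'e \cite{RochetChone} discovered that optimal menus typically exclude some agents and bunch others. Even for agents distributed uniformly on a square, the optimum solves a delicate free boundary problem \cite{MRZ} \cite{CFZ}. Figalli, Kim and McCann \cite{FKM} identified \emph{non-negative cross-curvature} as the condition on $b$ which makes the principal's problem convex for suitable costs; see also \cite{McCannZhang}. They deduced uniqueness, stability, and the exclusion of a positive fraction of agents, but no estimate for this fraction, for output, or for profit. The general profit guarantees known to us require independence across goods \cite{CaiDaskalakis} \cite{CaiZhao} or a law of large numbers \cite{Armstrong99}. For arbitrarily correlated valuations, menus of bundles cannot secure any fixed fraction of what lotteries earn \cite{BCKW} \cite{HartNisan}. Bergemann, Cai, Wang, Wu and Xu \cite{BCWWX} recently showed that half of the first-best gains from trade can be realized in multidimensional two-sided markets, but their theorem concerns total surplus rather than the share which one party can extract.

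This article shows that the one-dimensional constants persist in every dimension, provided $b$ is non-negatively cross-curved and the population is log-concave. The components of an agent's type may be correlated. The products may form any compact set and the costs need have no convexity, so the principal's problem need not be a convex program. We prove that:
\begin{itemize}
\item an explicit menu, obtained from one optimal transportation problem, earns at least $W/e$ (Theorem \ref{T:profit}), and the same share can be raised in auctions with any number of bidders and goods (Theorem \ref{T:auction});
\item every locally optimal menu sells at least $1/e$ of the efficient quantity of \emph{each} product, and gives the principal at least as much surplus as it leaves to the agents (Theorem \ref{T:local});
\item the fraction of agents excluded obeys sharp bounds (Theorem \ref{T:exclusion});
\item if the cross-curvature is negative anywhere, there are log-concave markets in which an efficient product is not sold at all (Theorem \ref{T:necessity}).
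\end{itemize}
Thus the condition of \cite{FKM} has a second economic meaning: it is what prevents a monopolist from discontinuing products which ought to be made.

Two earlier ideas are central to our approach. The first is Caplin and Nalebuff's observation \cite{CaplinNalebuff} that, for preferences linear in type, the Pr\'ekopa--Borell inequality makes the demand for each of finitely many products log-concave. The second is Ramsey's rule \cite{Ramsey} that optimal markups discourage all demands in the same proportion, to first order. Armstrong and Vickers \cite{ArmstrongVickers} found a class of demand systems for which monopoly quantities are exactly proportional to efficient ones. Proportional contraction is generally not optimal in our setting. We show, however, that the demand for a basket of products in fixed proportions inherits the concavity of the population (Theorem \ref{T:basket}). This reduces the profit guarantee to one dimension.

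\section{Hypotheses: preferences and populations}

Our hypotheses on preferences are those of \cite{FKM}. Let $X,Y\subset\Rn$ be bounded open sets, and assume:

\smallskip\noindent
\B0 $b\in C^4(\cl X\times\cl Y)$;

\noindent
\B1 (bi-twist) for all $(x_0,y_0)\in\cl X\times\cl Y$, the maps $y\in\cl Y\mapsto D_xb(x_0,y)$ and $x\in\cl X\mapsto D_yb(x,y_0)$ are diffeomorphisms onto their images;

\noindent
\B2 (bi-convexity) the sets $D_xb(x_0,Y)$ and $D_yb(X,y_0)$ are convex;

\noindent
\B3 (non-negative cross-curvature) whenever $s\mapsto D_yb(x(s),y(0))$ and $t\mapsto D_xb(x(0),y(t))$ are affine,
\begin{equation}\label{cross}
\frac{\partial^4}{\partial s^2\partial t^2}\Big|_{s=t=0}b(x(s),y(t))\ge0 .
\end{equation}

To describe the population, fix $0\le\kappa\le1/n$ and set
\begin{gather*}
\lk q=\frac{q^\kappa-1}{\kappa},\qquad \ek s=(1+\kappa s)_+^{1/\kappa},\qquad
\theta=(1+\kappa)^{-1/\kappa},\\
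M_t(\alpha,\beta)=\big((1-t)\alpha^\kappa+t\beta^\kappa\big)^{1/\kappa}.
\end{gather*}
For $\kappa=0$ these mean $\ln q$, $e^s$, $1/e$ and $\alpha^{1-t}\beta^t$. The constant $\theta$ increases from $1/e$ at $\kappa=0$ to $(\frac n{n+1})^n$ at $\kappa=1/n$. A probability measure $m$ on $\Rn$ is \emph{$\kappa$-concave} if
\begin{equation}\label{BM}
m\big((1-t)K_0+tK_1\big)\ge M_t\big(m(K_0),m(K_1)\big)
\end{equation}
for $0<t<1$ and all non-empty compact $K_0,K_1\subset\spt m$. By theorems of Pr\'ekopa \cite{Prekopa} and Borell \cite{Borell}, an absolutely continuous $m$ is $\kappa$-concave if and only if it has a density $f$, carried by a convex set, for which $f^{\kappa/(1-n\kappa)}$ is concave on that set. This means $\ln f$ is concave when $\kappa=0$, and $f$ is constant when $\kappa=1/n$. We assume:

\smallskip\noindent
\B4 (concave population) $\mu$ is an absolutely continuous probability measure on $X$, and for each $y\in\cl Y$ its image $\mu_y$ under $x\mapsto D_yb(x,y)$ is $\kappa$-concave.

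\smallskip\noindent
Thus the agents' marginal utilities at each product are $\kappa$-concavely distributed. The support $S:=\spt\mu$ is then diffeomorphic to a convex body, so it is connected and $\mu(\partial S)=0$.

\begin{remark}[Origins of the hypotheses]\label{R:origins}
Condition \B3 is Kim and McCann's strengthening of a condition of Ma, Trudinger and Wang \cite{MTW}. We use it through the following theorem from \cite{KimMcCann}, recalled as the first lemma of \cite[\S6]{FKM} with the roles of $x$ and $y$ exchanged: under \B0--\B3, for all $y,y'\in\cl Y$,
\begin{equation}\label{convexity}
b(x,y')-b(x,y)\ \text{ is a convex function of }\ p=D_yb(x,y).
\end{equation}
Loeper \cite{Loeper} had related the weaker condition to convexity of the sublevel sets of this function. For $b(x,y)=x\cdot y$, condition \B4 says $\mu$ itself is $\kappa$-concave, which is the hypothesis of Caplin and Nalebuff \cite{CaplinNalebuff}. None of \B0--\B4 depends on the choice of smooth coordinates for agents or products.
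\end{remark}

\section{Results concerning profit, output and exclusion}

The products which can be manufactured form a compact set $Z\subset\cl Y$, and their cost $c:Z\to\R$ is bounded and lower semicontinuous. One of them, the null product $\yn\in Z$, is always available to the agents at cost. After subtracting $b(x,\yn)$ from $b$, and $c(\yn)$ from all costs and prices, we may assume
$$b(\cdot,\yn)=0,\qquad c(\yn)=0.$$
This does not affect \B0--\B4.

A \emph{menu} is a lower semicontinuous function $v:Z\to\R\cup\{+\infty\}$ with $v(\yn)\le0$. It gives agent $x$ the utility
$$v^b(x)=\max_{y\in Z}\ b(x,y)-v(y).$$
These functions are uniformly Lipschitz. Where $v^b$ is differentiable, a maximizer $y$ satisfies $D_xb(x,y)=Dv^b(x)$. By \B1, $\mu$-almost every agent therefore has a unique best response $y_v(x)$. The \emph{production measure}, the agents' surplus and the principal's profit are
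$$\nu_v=(y_v)_\#\mu,\qquad J(v)=\int v^b\,d\mu,\qquad \Pi(v)=\int(v-c)\,d\nu_v .$$
Pricing at cost yields the \emph{efficient} production measure $\nu_c$ and the first-best surplus $W=J(c)$. Every menu satisfies $J(v)\ge0$ and $\Pi(v)+J(v)\le W$.

\begin{theorem}[Proportional contraction extracts a fixed share]\label{T:profit}
Assume \B0--\B4. There is a menu $v$ with $v(\yn)=0$ and
$$\nu_v=\theta\,\nu_c+(1-\theta)\,\delta_\yn ,$$
and every such menu earns
$$\Pi(v)\ \ge\ \theta\,W\ \ge\ W/e .$$
The same holds, with $\theta=1/e$, when $b(x,y)=x\cdot y$, $\yn=0$, and $\mu$ has a log-concave density on $\Rn$ with unbounded support.
\end{theorem}

This menu is generally not optimal. Optimal menus exist (see \cite{Carlier}, or Lemma \ref{L:hull}), but for general $Z$ and $c$ there may be several, as well as local optima which are not global. The next two theorems apply to all of them.

\begin{definition}
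A menu $\bar v$ is \emph{locally optimal} if there is $r>0$ such that $\Pi(v)\le\Pi(\bar v)$ for every menu $v$ with $\max_S|v^b-\bar v^b|\le r$.
\end{definition}

\begin{theorem}[Output and surplus under monopoly]\label{T:local}
Assume \B0--\B4. Every locally optimal menu $\bar v$ satisfies
\begin{equation}\label{output}
\nu_{\bar v}(A)\ge\theta\,\nu_c(A)\qquad\text{for all Borel }A\subset Z\setminus\{\yn\},
\end{equation}
and
\begin{equation}\label{shares}
\Pi(\bar v)\ge\theta\,W,\qquad \Pi(\bar v)\ge(1+\kappa)J(\bar v).
\end{equation}
\end{theorem}

The principal may distort the choice of nearly every agent, bunch agents together, and introduce products which no planner would make. Nevertheless \eqref{output} says she supplies every part of the efficient product line, at no less than $\theta$ times the efficient volume. In particular she cannot exclude too many agents. The next result shows she cannot exclude too few.

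\begin{theorem}[How many agents are excluded]\label{T:exclusion}
Assume \B0--\B4, let $\bar v$ be locally optimal, and set $E=\nu_{\bar v}(\{\yn\})$ and $E_c=\nu_c(\{\yn\})$. Then $1-E\ge\theta(1-E_c)$. Suppose that $E_c>0$, or that $\kappa>0$ and $c^b$ vanishes at some point of $S$. Then $E>0$ and
\begin{equation}\label{exclusion}
\lk E_c\le\lk E-(1-E)E^{\kappa-1}.
\end{equation}
In particular $E\ge\kappa/(1+\kappa)$.
\end{theorem}

For linear preferences and a uniform population on a convex body in $\Rn$, one type with no gains from trade thus forces the exclusion of at least $1/(n+1)$ of the agents. This is the fraction found by Giannakopoulos and Koutsoupias \cite{GK} for additive valuations on the unit cube. For $\kappa=0$, inequality \eqref{exclusion} reads $E_c\le Ee^{1-1/E}$: if $1\%$ of the agents would abstain at cost prices, more than $23\%$ are excluded by the monopolist. The qualitative theorems of \cite{Armstrong96} \cite{FKM} are complementary to ours. They allow all types to gain from trade, but require a strict convexity property of the domain.

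\begin{theorem}[Necessity of non-negative cross-curvature]\label{T:necessity}
Suppose $b$ satisfies \B0--\B2 but not \B3, and let $0\le\kappa<1/n$. Then there are a population satisfying \B4, a set $Z\subset Y$ of three products, one of them designated null, and a cost $c$, such that some non-null product has positive efficient demand but zero demand under every optimal menu.
\end{theorem}

Given \B0--\B2 and $\kappa<1/n$, condition \B3 is therefore equivalent to the validity of \eqref{output} in all markets satisfying \B4. This remains so if $\theta$ is replaced by any smaller positive constant.

\begin{example}[Preferences linear in type]
If $b(x,y)=x\cdot y$, $X$ is convex and $Y$ is a ball, then \B0--\B3 hold. Since $Z$ is arbitrary, this covers preferences $x\cdot G(y)$ over product spaces of any dimension. It includes discrete choice, $Z=\{0,e_1,\dots,e_n\}$, and the pricing of bundles, $Z=\{0,1\}^n$. In Rochet and Chon\'e's example, $\mu$ is uniform on a square contained in $Z$ and $c(y)=|y|^2/2$, so $\nu_c=\mu$. Theorem \ref{T:local} gives $\nu_{\bar v}\ge\frac49\mu$ and $\Pi(\bar v)\ge\frac49W$, and does so for every planar convex body in place of the square.
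\end{example}

\begin{example}[The constants are sharp]\label{E:sharp}
Take $\kappa>0$, $b(x,y)=x\cdot y$, $Z=\{0,e_1\}$ and $c=0$. Let $\mu$ have density proportional to $(1-x_1)^{1/\kappa-n}$ on the cone $|(x_2,\dots,x_n)|<1-x_1<1$. Demand at price $\rho$ is $(1-\rho)^{1/\kappa}$. The optimal price and $W$ both equal $\kappa/(1+\kappa)$, and \eqref{output} and \eqref{shares} are equalities. After the reflection $x_1\mapsto1-x_1$, the first-order condition for the price gives equality in \eqref{exclusion} for every cost $c(e_1)\in[0,1[$. These populations are all log-concave, so letting $\kappa\to0$ shows $1/e$ cannot be improved in any dimension.
\end{example}

\begin{example}[A nonlinear preference]
Let $b=-d^2/2$ on the round sphere, and let $X$ and $Y$ be domains satisfying \B0--\B2. Then \B3 holds \cite{KimMcCann}. If $\mu$ is normalized volume on $X$, then $\mu_y$ has density proportional to $(\sin|p|/|p|)^{n-1}$ on a convex set. This function is log-concave, a fact also exploited by Sei \cite{Sei}, so \B4 holds with $\kappa=0$. The first step in the proof of Theorem \ref{T:necessity} shows that every $b$ satisfying \B0--\B1 admits populations satisfying \B4, for each $\kappa<1/n$.
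\end{example}

\section{Mathematical formulation}

Theorem \ref{T:profit} comes from treating a mixture of products as a single good. Let $\sigma$ be a Borel measure on $Z$ with $\sigma(\{\yn\})=0$ and $\sigma(Z)\le1$, which we call a \emph{basket}. For $0\le q\le1$ set
$$\sigma_q=q\sigma+(1-q\sigma(Z))\delta_\yn,\qquad U(q)=\max_\gamma\int b\,d\gamma,$$
where $\gamma$ ranges over the probability measures with marginals $\mu$ and $\sigma_q$. Thus $U(q)$ is the greatest value the population can derive from $q$ baskets. We say a menu $v$ \emph{clears} $q$ baskets if $v(\yn)=0$ and $\nu_v=\sigma_q$.

\begin{theorem}[Demand for a basket is $\kappa$-concave]\label{T:basket}
Under either set of hypotheses of Theorem \ref{T:profit}, $U$ is continuous on $[0,1]$ and continuously differentiable on $]0,1[$, and
\begin{equation}\label{P}
U'(q)=P(\lk q)\qquad\text{with $P$ concave and non-increasing.}
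\end{equation}
For each $q\in\,]0,1[$ some menu clears $q$ baskets, and every such menu has $\int v\,d\sigma=U'(q)$. Moreover
\begin{equation}\label{Grunbaum}
U'(\theta)\ge U(1).
\end{equation}
\end{theorem}

Concavity of $U$ holds for any transportation problem; the content of \eqref{P} is a bound on its third derivative. When $b(x,y)=x\cdot y$, $\mu$ is uniform and $\sigma$ is a unit point mass, \eqref{P} is the Brunn concavity of the $n$-th root of the volume cut from a convex body by a moving hyperplane. In that case \eqref{Grunbaum} is Gr\"unbaum's theorem \cite{Grunbaum} that a half-space containing the centroid contains at least $(\frac n{n+1})^n$ of the volume.

We shall work mainly with finitely many products. A \emph{price list} on a finite set $Z'\subset Z$ containing $\yn$ is a function $v:Z'\to\R$, extended by $+\infty$ to the rest of $Z$. For $y\in Z'$ define the cell and the demand
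$$C_y(v)=\{x\in S\mid b(x,y)-v(y)=v^b(x)\},\qquad Q_y(v)=\mu(C_y(v)).$$
Ties are $\mu$-negligible. By dominated convergence, $Q_y$ is continuous and $J$ is continuously differentiable on $\R^{Z'}$, with
\begin{equation}\label{envelope}
\partial J/\partial v(y)=-Q_y(v).
\end{equation}
For a menu or price list $v$, let
$$v_t=c+t(v-c)$$
be the result of multiplying all markups by $t\ge0$. Products with $v=+\infty$ remain unavailable, even for $t=0$.

Here is the idea behind Theorem \ref{T:local}. If demands are differentiable, their Jacobian is symmetric by \eqref{envelope}. The first-order conditions for profit then become Ramsey's rule
$$\frac d{dt}\Big|_{t=1}Q_y(v_t)=-Q_y(v).$$
If $Q_y(v)>0$ and $Q_y$ is log-concave, it follows that $Q_y(v_0)\le eQ_y(v)$. This calculation says nothing about products which the principal does not sell, and Theorem \ref{T:necessity} shows that these are a real obstacle. It also requires derivatives which are unavailable for a continuum of products. The following substitute deals with both difficulties.

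\begin{proposition}[A Ramsey rule without derivatives]\label{P:Ramsey}
Assume \B0--\B4 and let $\bar v$ be locally optimal. For each small $h>0$ there are a finite set $Z_h$, a price list $v$ on $Z_h$ depending on $h$, and a number $\e=\e(h)\to0$ as $h\to0$, such that:
\begin{enumerate}
\item[(a)] $v(\yn)=0$, $\Pi(v)\le\Pi(\bar v)$, and $C_y(v)\ne\emptyset$ for every $y\in Z_h$;
\item[(b)] as $h\to0$, both $v^b$ and $(v_{1-h})^b$ converge to $\bar v^b$, and $(v_0)^b$ converges to $c^b$, uniformly on $S$;
\item[(c)] for every $y\in Z_h\setminus\{\yn\}$,
$$\ek\big((1-\e)h\big)\,Q_y(v)\ \le\ Q_y(v_{1-h})\ \le\ \ek\big((1+\e)h\big)\,Q_y(v).$$
\end{enumerate}
\end{proposition}

\section{Discussion, extension to auctions, and conclusions}

No mechanism with voluntary participation earns more than $W$. Under our hypotheses, neither lotteries nor complete knowledge of the agents' types can therefore multiply the principal's profit by more than $e$. Populations such as those of \cite{BCKW} \cite{HartNisan}, for which lotteries do arbitrarily better than pure menus, cannot be log-concave. Some hypothesis like \B4 is needed even for one good, as valuations with density proportional to $x^{-2}$ on a long interval $[1,R]$ show.

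The menu of Theorem \ref{T:profit} is found by minimizing the convex functional $J(v)+\theta\int v\,d\nu_c$ subject to $v(\yn)=0$. In \cite{FKM}, exact solution by convex programming required a generalized convexity of the cost. Under \B4, solution to within a factor of $e$ requires none.

This menu also uses no more of any product than the efficient allocation does. That permits an extension to agents who compete for scarce goods. Let risk-neutral bidders $i=1,\dots,m$ have types $x_i\in\R^{n_i}$. The feasible outcomes $(y_1,\dots,y_m)$ form a compact set $\mathcal F\subset\prod_i\R^{n_i}$, and bidder $i$ values an outcome at $x_i\cdot y_i$, less his payment. Assume service can be denied to anyone: replacing any component $y_i$ of a feasible outcome by $0$ leaves it feasible.

\begin{theorem}[Revenue versus welfare in multidimensional auctions]\label{T:auction}
Suppose the types $x_1,\dots,x_m$ are independent, and each has a log-concave density. For every measurable allocation rule $a:\prod_i\R^{n_i}\to\mathcal F$, there is a randomized mechanism with a Bayes--Nash equilibrium in which almost every type has non-negative expected utility, and the expected revenue is at least
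$$\frac1e\ \mathbf E\sum_{i=1}^m x_i\cdot a_i(x_1,\dots,x_m).$$
In particular the seller can raise $1/e$ of the first-best welfare.
\end{theorem}

The constant is sharp by Example \ref{E:sharp}. For a combinatorial auction, give $x_i$ one coordinate for each non-empty bundle, and let $y_i$ be a coordinate vector or zero. Goods may then be substitutes or complements. Since monotone, subadditive and submodular valuations each form a convex set, a log-concave prior remains log-concave when conditioned on any of these properties. The case $n_i=1$ of the revenue bound is due to \cite{DRY}, who achieve it in dominant strategies. Our proof combines Theorem \ref{T:basket} with the device of matching types to surrogates, introduced for welfare maximization by Hartline, Kleinberg and Malekian \cite{HKM} and Bei and Huang \cite{BeiHuang}.

We have not determined whether Theorem \ref{T:auction} holds in dominant strategies. Also, Theorem \ref{T:necessity} shows \B3 to be necessary for the product-by-product bound \eqref{output}; we do not claim it is necessary for the bound on profit alone.

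\section{Proofs}

We begin by adapting Caplin and Nalebuff's argument \cite{CaplinNalebuff} to nonlinear preferences. This is the only place where \B3 is used.

\begin{lemma}[Concavity of demand]\label{L:demand}
Assume \B0--\B4. Let $v,w$ be price lists on $Z'$, and let $y\in Z'$ have non-empty cells $C_y(v)$ and $C_y(w)$. Then for $0<t<1$,
$$Q_y((1-t)v+tw)\ge M_t\big(Q_y(v),Q_y(w)\big).$$
If $Q_y(v)>0$, the left side is positive.
\end{lemma}

\begin{proof}
Let $\phi_{y'}(p)$ denote the convex function in \eqref{convexity}. The map $x\mapsto D_yb(x,y)$ carries $C_y(v)$ onto the compact convex set
$$K(v)=\{p\in\spt\mu_y\mid \phi_{y'}(p)\le v(y')-v(y)\text{ for all }y'\in Z'\},$$
so $Q_y(v)=\mu_y(K(v))$. The constraints are jointly convex in $(p,v)$, whence
$$(1-t)K(v)+tK(w)\subset K((1-t)v+tw).$$
The inequality follows from \eqref{BM}. If $Q_y(v)>0$, then $K(v)$ has interior points, hence so does $K((1-t)v+tw)$. Being contained in $\spt\mu_y$, this set has positive measure.
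\end{proof}

In particular, along any line of price lists the set where $Q_y>0$ is an interval. On that interval $\lk(\lambda Q_y)$ is concave for every constant $\lambda>0$.

The next lemma collects standard facts. The \emph{hull} of a menu $v$ is
$$\hat v(y)=\max_{x\in S}\ b(x,y)-v^b(x)\qquad(y\in Z).$$
The hull of a price list on $Z'$ is the price list given by the same formula for $y\in Z'$.

\begin{lemma}[Stability and hulls]\label{L:hull}
Assume \B0, \B1 and \B4.
\begin{enumerate}
\item[(i)] If menus $w_k$ satisfy $w_k^b\to v^b$ uniformly on $S$, then $y_{w_k}\to y_v$ almost everywhere, so $\nu_{w_k}\to\nu_v$ weakly. In particular $\nu_v$, $J(v)$ and $\Pi(v)$ depend only on the restriction of $v^b$ to $S$.
\item[(ii)] Hulls are uniformly Lipschitz, $\hat v\le v$, and $\hat v^b=v^b$ on $S$. Each product offered by $\hat v$ is a best response for some $x\in S$.
\item[(iii)] An optimal menu exists.
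\end{enumerate}
\end{lemma}

\begin{proof}
Almost every $x$ is an interior point of $S$ at which $v^b$ and all $w_k^b$ are differentiable. Any limit point $y$ of $y_{w_k}(x)$ satisfies $v^b(x')\ge v^b(x)+b(x',y)-b(x,y)$ for all $x'\in S$. Hence $D_xb(x,y)=Dv^b(x)$ and $y=y_v(x)$. Since $v(y_v(x))=b(x,y_v(x))-v^b(x)$, this proves (i).

The Lipschitz bound and $\hat v\le v$ are immediate, and the latter gives $\hat v^b\ge v^b$. The definition of $\hat v$ gives the reverse inequality on $S$. An $x$ attaining the maximum in that definition has $y$ as a best response. This proves (ii).

Raising all prices by the same amount changes no choices. For (iii) we may thus take a maximizing sequence of uniformly Lipschitz menus vanishing at $\yn$. A subsequence converges uniformly. Its limit is optimal by (i), the lower semicontinuity of $c$, and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:basket}]
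\emph{Step 1: clearing prices.} Fix $q\in\,]0,1[$. The function $b$ is continuous and $\max_{y\in Z}|b(x,y)|$ is $\mu$-integrable. Kantorovich duality \cite[Theorem 5.10]{Villani} therefore provides an optimal $\gamma$, and a lower semicontinuous, $\sigma_q$-integrable function $v$ on $\spt\sigma_q$, such that $y$ maximizes $b(x,\cdot)-v$ for $\gamma$-almost every $(x,y)$. Since $\sigma_q$ has an atom at $\yn$, we may subtract a constant to make $v(\yn)=0$. Extend $v$ by $+\infty$. Best responses are almost everywhere unique, so $v$ clears $q$ baskets.

If $v$ is any menu which clears $q$ baskets, integrating $b(x,y)\le v^b(x)+v(y)$ gives
\begin{equation}\label{support}
U(q')\le J(v)+q'\int v\,d\sigma\quad\text{for all }q'\in[0,1],\quad\text{with equality at }q'=q.
\end{equation}
Thus $U$ is concave on $]0,1[$, and $\int v\,d\sigma$ is a supergradient at $q$.

By the gluing lemma, the value of a transportation problem is Lipschitz in either marginal for the Wasserstein distance $W_1$, provided $b$ is uniformly Lipschitz in the corresponding variable. Under \B0 this shows $U$ is continuous on $[0,1]$. Clearly $U(0)=0$.

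\emph{Step 2: monotonicity of prices.} Assume \B0--\B4, and let $\sigma=\sum_y\sigma_y\delta_y$ be non-zero and finitely supported. Put $Z'=\spt\sigma\cup\{\yn\}$. Suppose price lists $v$ and $w$ on $Z'$ clear $q$ and $q'$ baskets respectively, where $0<q'\le q<1$. We claim $v\le w$.

If not, let $I\subset Z'\setminus\{\yn\}$ be the set on which $v-w$ attains its positive maximum. Define
$$g_v(x)=\max_{y\in I}\,[b(x,y)-v(y)]-\max_{y\in Z'\setminus I}\,[b(x,y)-v(y)],$$
and $g_w$ likewise. Then $g_w\ge g_v+\delta$ for some $\delta>0$. We have $\mu(g_v>0)=q\sigma(I)\in\,]0,1[$ and $\mu(g_v=0)=0$, so the continuous function $g_v$ takes both signs on the connected set $S$. Hence $\mu(-\delta<g_v<0)>0$. This gives $q'\sigma(I)=\mu(g_w>0)>q\sigma(I)$, a contradiction.

It follows that the price list $v[q]$ on $Z'$ which clears $q$ baskets is unique, and is non-increasing in $q$. It is also continuous in $q$, because its one-sided limits at $q$ clear $q$ baskets. The basket price $\rho(q)=\int v[q]\,d\sigma$ is therefore continuous. It is strictly decreasing, since distinct quantities require distinct price lists. By \eqref{support}, $U$ is continuously differentiable with $U'=\rho$. Let $Q(\rho)$ be the inverse function. Again by \eqref{support},
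\begin{equation}\label{Legendre}
J\big(v[Q(\rho)]\big)=\max_q\,\big[U(q)-\rho q\big],\qquad\text{so}\qquad \frac d{d\rho}J\big(v[Q(\rho)]\big)=-Q(\rho).
\end{equation}

\emph{Step 3: concavity.} Take $\rho_0<\rho_1$ in the domain of $Q$. Set $q_j=Q(\rho_j)$ and $d=v[q_1]-v[q_0]$. Then $d\ge0$, $d(\yn)=0$ and $\sum_y\sigma_yd(y)=\rho_1-\rho_0$. We compute the agents' loss of surplus in two ways: along the curve of clearing prices by \eqref{Legendre}, and along its chord by \eqref{envelope}. Lemma \ref{L:demand} then gives
\begin{align}
\int_{\rho_0}^{\rho_1}Q(\rho)\,d\rho&=J(v[q_0])-J(v[q_1])=\sum_{y\ne\yn}d(y)\int_0^1Q_y(v[q_0]+td)\,dt\notag\\
&\ge\sum_{y\ne\yn}d(y)\int_0^1M_t(q_0\sigma_y,q_1\sigma_y)\,dt=(\rho_1-\rho_0)\int_0^1M_t(q_0,q_1)\,dt.\label{chord}
\end{align}
If the continuous function $\lk Q$ were not concave, it would lie strictly below its chord throughout the interior of some interval $[\rho_0,\rho_1]$. This means $Q((1-t)\rho_0+t\rho_1)<M_t(q_0,q_1)$ for $0<t<1$, contradicting \eqref{chord}. So $\lk Q$ is concave and strictly decreasing. Its inverse $P$ is then concave and decreasing, which proves \eqref{P} for finite baskets.

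\emph{Step 4: approximation.} Property \eqref{P} survives uniform limits $U_k\to U$. Indeed the $U_k$ are concave, so their derivatives are locally uniformly bounded. The concave functions $P_k$ then have a locally uniformly convergent subsequence, along which $U_k'$ converges locally uniformly.

Any basket can be approximated in $W_1$ by finite baskets of the same mass. By the end of Step 1, the corresponding functions $U_k$ converge uniformly. This proves \eqref{P} under \B0--\B4.

Now let $b(x,y)=x\cdot y$ and let $\mu$ have any log-concave density. Its normalized restrictions to large balls satisfy \B4 with $\kappa=0$. They converge to $\mu$ in $W_1$, since $\mu$ has a finite first moment. As $Z$ is compact, $b$ is uniformly Lipschitz in $x$, so again $U_k\to U$ uniformly.

Finally, $\int_0^1\lk q\,dq=-1/(1+\kappa)=\lk\theta$. Jensen's inequality yields
$$U(1)=\int_0^1P(\lk q)\,dq\le P(\lk\theta)=U'(\theta).\qedhere$$
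\end{proof}

\begin{proof}[Proof of Theorem \ref{T:profit}]
Let $\sigma$ be the restriction of $\nu_c$ to $Z\setminus\{\yn\}$. Then $\sigma_\theta=\theta\nu_c+(1-\theta)\delta_\yn$. Assigning $y_c(x)$ to agent $x$ shows $U(1)\ge W+\int c\,d\sigma$. By Theorem \ref{T:basket} a menu clearing $\theta$ baskets exists, and any such menu earns
$$\Pi(v)=\theta\Big(U'(\theta)-\int c\,d\sigma\Big)\ge\theta\Big(U(1)-\int c\,d\sigma\Big)\ge\theta W.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:auction}]
Here $\theta=1/e$. Let $\mu^i$ be the law of $x_i$, and let $\bar a_i(z)$ be the expectation of $a_i$ when its $i$-th argument is $z$ and the others are drawn from the $\mu^j$. Let $\sigma^i$ be the law of $\bar a_i(x_i)$ with any atom at $0$ removed. Apply Theorem \ref{T:basket} to $\mu^i$ and this basket, with $Z$ a large closed ball. Pairing $x_i$ with $\bar a_i(x_i)$ shows $U(1)\ge\mathbf E[x_i\cdot a_i]$. We obtain a menu $v_i$ which clears $\theta$ baskets and has revenue
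\begin{equation}\label{revenue}
\int v_i\,d\sigma^i_\theta=\theta U'(\theta)\ge\theta\,\mathbf E[x_i\cdot a_i].
\end{equation}

Let $z_i$ have law $\mu^i$, and let $\chi_i\in\{0,1\}$ be an independent coin with mean $\theta$. Then $\chi_i\bar a_i(z_i)$ has law $\sigma^i_\theta$. By disintegration there is a Borel set $Z_i\ni0$ of full $\sigma^i_\theta$-measure such that, for each $y\in Z_i$, the conditional law of $(z_i,\chi_i)$ given $\chi_i\bar a_i(z_i)=y$ is concentrated on that event.

The mechanism asks each bidder $i$ to name a point $y\in Z_i$ and pay $v_i(y)$. It draws $(z_i,\chi_i)$ from the corresponding conditional law, independently across bidders. It then implements the feasible outcome with components $\chi_ia_i(z_1,\dots,z_m)$.

Suppose each bidder $j\ne i$ names $y_{v_j}(x_j)$. This point has law $\sigma^j_\theta$, so it lies in $Z_j$ almost surely, and the $z_j$ are independent with laws $\mu^j$. If bidder $i$ names $y$, his expected allocation is therefore $\mathbf E[\chi_i\bar a_i(z_i)]=y$, and his expected utility is $x_i\cdot y-v_i(y)$. So naming $y_{v_i}(x_i)$ is a best reply for almost every type, and is no worse than naming $0$. Summing \eqref{revenue} over $i$ gives the revenue of this equilibrium.
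\end{proof}

We turn to locally optimal menus. Profit is the derivative of $-J(v_t)$ at $t=1$. The idea of the next proof is to maximize a difference quotient instead, since its first-order conditions involve only demands. Discounting markups to compensate for an approximation is a familiar device; see Madar\'asz and Prat \cite{MadaraszPrat}.

\begin{proof}[Proof of Proposition \ref{P:Ramsey}]
For a menu $v$ and $0<h<1$, set $\Pi_h(v)=[J(v_{1-h})-J(v)]/h$. An agent facing either of $v$ and $v_{1-h}=v-h(v-c)$ may choose his best response to the other. Integrating the two resulting inequalities gives
\begin{equation}\label{sandwich}
\Pi(v)\le\Pi_h(v)\le\frac{\Pi(v_{1-h})}{1-h}.
\end{equation}

By Lemma \ref{L:hull} we may replace $\bar v$ by its hull, and so assume it is Lipschitz. Write $\bar u=\bar v^b$, and let $r$ be its radius of optimality. Since the graph of $c$ is bounded, there is a finite set $Z_h\subset Z$ containing $\yn$ such that each $y\in Z$ admits $y'\in Z_h$ with $|y-y'|+|c(y)-c(y')|\le h^2$. The restriction $w$ of $\bar v$ to $Z_h$ then satisfies
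\begin{equation}\label{net}
0\le(\bar v_t)^b-(w_t)^b\le Ch^2\qquad(0\le t\le1).
\end{equation}
Here and below $C$ denotes constants independent of $h$.

Consider the problem of maximizing
$$F(v)=\Pi_h(v)-\int(v^b-\bar u)^2\,d\mu$$
over price lists on $Z_h$ with $v(\yn)\le0$ and $\max_S|v^b-\bar u|\le r/2$. For small $h$ the list $w$ is admissible, and \eqref{sandwich}--\eqref{net} give $F(w)\ge\Pi(\bar v)-Ch$. Replacing an admissible list by its hull leaves $v^b$ unchanged on $S$ and does not raise $v_{1-h}$. It therefore preserves admissibility and does not decrease $F$. Admissible hulls are bounded independently of $h$. Thus the maximum is attained at a hull $v$, which has non-empty cells and satisfies $|v-c|\le C$ on $Z_h$.

It follows that $|(v_{1-h})^b-v^b|\le Ch$. For small $h$, local optimality of $\bar v$ now gives $\Pi(v)\le\Pi(\bar v)$ and $\Pi(v_{1-h})\le\Pi(\bar v)$. From $F(v)\ge F(w)$ and \eqref{sandwich} we deduce
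$$\int(v^b-\bar u)^2\,d\mu\le\frac{\Pi(\bar v)}{1-h}-\Pi(\bar v)+Ch\longrightarrow0.$$
The functions $v^b-\bar u$ are uniformly Lipschitz and $S=\spt\mu$, so
$$\delta:=2\max_S|v^b-\bar u|\longrightarrow0.$$
Since $v_0=w_0$, this and \eqref{net} prove (b). It also shows that the constraint involving $r$ is slack for small $h$.

For $y\ne\yn$ we may therefore differentiate $F$ with respect to $v(y)$. By \eqref{envelope},
$$\frac{Q_y(v)-(1-h)Q_y(v_{1-h})}{h}+2\int_{C_y(v)}(v^b-\bar u)\,d\mu=0 .$$
The last term is at most $\delta Q_y(v)$ in absolute value, so
$$\frac{1-h\delta}{1-h}\,Q_y(v)\le Q_y(v_{1-h})\le\frac{1+h\delta}{1-h}\,Q_y(v).$$
Both factors equal $1+h+o(h)$ and are independent of $y$. Since $\lk(1+s)=s+O(s^2)$, this proves (c). If $v(\yn)$ were negative, the same inequalities would hold for $y=\yn$. Summing the lower bounds over $Z_h$ would then give $1>1$. Hence $v(\yn)=0$, which completes (a).
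\end{proof}

\begin{proof}[Proof of Theorem \ref{T:local}]
Let $v$ and $\e<1$ be given by Proposition \ref{P:Ramsey}. We first show that for every $y\in Z_h\setminus\{\yn\}$,
\begin{equation}\label{below}
Q_y(v_t)\le\ek\big((1+\e)(1-t)\big)\,Q_y(v)\qquad(0\le t\le1-h).
\end{equation}
If $Q_y(v)>0$, the function $\lk[Q_y(v_t)/Q_y(v)]$ is concave on the interval where $Q_y(v_t)>0$. It vanishes at $t=1$, and is at most $(1+\e)h$ at $t=1-h$ by (c). This gives \eqref{below}. If $Q_y(v)=0$, then $Q_y(v_{1-h})=0$ by (c). But $C_y(v)$ is non-empty, so by Lemma \ref{L:demand} positive demand at any $t<1-h$ would force positive demand at $1-h$. Thus $Q_y(v_t)=0$, and \eqref{below} holds again.

Next let $w$ be the price list obtained from $v$ by withdrawing the non-null products with $Q_y(v)=0$. This changes neither demands nor surplus at $t=1$ or $t=1-h$. Concavity and the lower bound in (c) give, for each remaining $y\ne\yn$,
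\begin{equation}\label{above}
Q_y(w_t)\le\ek\big((1-\e)(1-t)\big)\,Q_y(v)\qquad(t\ge1).
\end{equation}
Hence $Q_\yn(w_t)\to1$ as $t\to\infty$. This forces $v(y)\ge c(y)$ for every remaining product, since otherwise all agents would prefer $y$ to $\yn$ for large $t$. Thus $0\le(w_t)^b\le v^b$ for $t\ge1$. As $(w_t)^b$ vanishes on $C_\yn(w_t)$, we conclude $J(w_t)\to0$.

Now integrate \eqref{envelope} in $t$. Only products with non-negative markups contribute, so \eqref{above} and \eqref{below} yield
\begin{align*}
J(v)&=\int_1^\infty\sum_y(v-c)(y)\,Q_y(w_t)\,dt\le\Pi(v)\int_{-\infty}^0\ek((1-\e)s)\,ds,\\
J(v_0)-J(v_{1-h})&=\int_0^{1-h}\sum_y(v-c)(y)\,Q_y(v_t)\,dt\le\Pi(v)\int_0^1\ek((1+\e)s)\,ds.
\end{align*}
Use $\Pi(v)\le\Pi(\bar v)$ and let $h\to0$. By (b), the first inequality and the sum of the two become
$$J(\bar v)\le\Pi(\bar v)\int_{-\infty}^0\ek s\,ds=\frac{\Pi(\bar v)}{1+\kappa},\qquad
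W\le\Pi(\bar v)\int_{-\infty}^1\ek s\,ds=\frac{\Pi(\bar v)}{\theta}.$$
This is \eqref{shares}.

Finally, let $\phi\ge0$ be continuous on $Z$ with $\phi(\yn)=0$. Taking $t=0$ in \eqref{below} gives $\int\phi\,d\nu_{v_0}\le\ek(1+\e)\int\phi\,d\nu_v$. By (b) and Lemma \ref{L:hull}, $\nu_{v_0}\to\nu_c$ and $\nu_v\to\nu_{\bar v}$ weakly. Since $\ek1=1/\theta$, we obtain $\theta\int\phi\,d\nu_c\le\int\phi\,d\nu_{\bar v}$, and \eqref{output} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:exclusion}]
The first assertion is \eqref{output} with $A=Z\setminus\{\yn\}$. For the others, keep the notation of Proposition \ref{P:Ramsey} and put $E_h=Q_\yn(v)$. Sum the lower bounds in (c) and use $\ek s\ge1+s$ to get
$$Q_\yn(v_{1-h})\le E_h-(1-\e)h(1-E_h).$$
In particular $E_h>0$. The cell $C_\yn(v_0)$ contains $\{x\in S\mid c^b(x)=0\}$, so it is non-empty and has mass at least $E_c$. Our hypotheses also make $\lk E_c$ finite. Lemma \ref{L:demand} and the concavity of $\lk$ give
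$$h\lk E_c+(1-h)\lk E_h\le\lk Q_\yn(v_{1-h})\le\lk E_h-(1-\e)h(1-E_h)E_h^{\kappa-1},$$
that is,
$$\lk E_c\le\lk E_h-(1-\e)(1-E_h)E_h^{\kappa-1}.$$
This keeps $E_h$ away from zero, since $E_h^{\kappa-1}\ge1$ and $\lk E_c\ge\lk0$. Any limit point $E'$ of $E_h$ is therefore positive and satisfies \eqref{exclusion} in place of $E$. Weak convergence of $\nu_v$ to $\nu_{\bar v}$ gives $E'\le E$, because $\{\yn\}$ is closed. The right side of \eqref{exclusion} increases with $E$, so \eqref{exclusion} follows. For $\kappa>0$ it can be written $E_c^\kappa\le E^{\kappa-1}[(1+\kappa)E-\kappa]$, whence $E\ge\kappa/(1+\kappa)$.
\end{proof}

It remains to prove the converse. We construct a nearly one-dimensional market with three nearby products, the middle one only barely efficient.

\begin{proof}[Proof of Theorem \ref{T:necessity}]
We may assume $\kappa>0$, since $\kappa$-concave measures are $0$-concave. Set $k=1/\kappa-n>0$. Let $f$ be the probability density on $[-1,1]$ proportional to $(1-s^2)^{k+(n-1)/2}$. It is even and log-concave, with $f(0)>1/2$. Put
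$$a=-\frac1{2f(0)}\in\,]-1,0[,\qquad R(t)=(t-a)\int_t^\infty f(s)\,ds,\qquad R(+\infty)=0,$$
and fix $s_0\in\,]|a|,1[$. The function $R$ is non-positive outside $]a,1[$, is strictly log-concave inside, and has $R'(0)=0$. So $0$ is its unique maximizer.

\emph{Step 1: the population.} The left side of \eqref{cross} is a continuous function of the initial points and velocities of the two curves. We may therefore choose curves $x(s)$ and $y(t)$ as in \B3, through interior points $x_0$ and $y_0$, for which it is negative and $\partial_s\partial_tb\ne0$ at $s=t=0$. Rescale $s$ to make this last derivative equal $1$. Use $p=D_yb(x,y_0)-D_yb(x_0,y_0)$ as coordinates for agents. Then $x(s)$ is a line $p=s\xi$, and $\eta=y'(0)$ satisfies $\eta\cdot\xi=1$. Define
$$\beta(p,t)=b(x,y(t))-b(x,y_0)-b(x_0,y(t))+b(x_0,y_0),\qquad H(p)=\partial_t^2\beta(p,0).$$
We may use $\beta$ in place of $b$, since functions of $x$ alone do not affect choices and functions of $y$ alone can be absorbed into costs and prices. We have $\beta(p,0)=0$, $\partial_t\beta(p,0)=\eta\cdot p$, and $D^2H(0)[\xi,\xi]<0$. Also $DH(0)=0$, because $D_xb(x_0,y(t))$ is affine in $t$.

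Let $e_2,\dots,e_n$ be a basis of $\eta^\perp$. For small $\delta,r>0$ introduce coordinates $z$ by
$$p=r\big(z_1\xi+\delta z_2e_2+\dots+\delta z_ne_n\big),$$
and let $\mu$ have density proportional to $(1-|z|^2)_+^k$ in these coordinates. Write $z=(s,\sqrt{1-s^2}\,\zeta)$ with $|\zeta|\le1$. Under $\mu$ the variables $s$ and $\zeta$ are independent, and $s$ has density $f$. We call the curves of constant $\zeta$ \emph{meridians}, and use primes for derivatives in $s$ along them. For $|s|\le s_0$ we have $p'=r(\xi+O(\delta))$, $p''=O(r\delta)$ and $DH(p)=O(r)$. Thus
\begin{equation}\label{H}
H''=r^2\big(D^2H(0)[\xi,\xi]+O(\delta)+o(1)\big)\qquad\text{as }r\to0.
\end{equation}
Fix $\delta$ so small that, for each small $r$, this is bounded above by a negative constant.

To check \B4, view $x\mapsto D_yb(x,y)$ as a function of $z$. Compose it with an affine map to obtain $T_y$ with $T_y(0)=0$ and $DT_y(0)=I$. As $r\to0$, $T_y$ tends to the identity in $C^3$ on the ball of radius $2$, uniformly in $y\in\cl Y$. The measure $(T_y)_\#\mu$ is then supported in the ball of radius $3/2$. Its density there is proportional to $(\psi_y)_+^k$, where
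$$\psi_y(z)=\big(1-|T_y^{-1}(z)|^2\big)\big(\det DT_y^{-1}(z)\big)^{1/k}.$$
Since $\psi_y\to1-|z|^2$ in $C^2$, it is concave for small $r$. So $\mu_y$ is $\kappa$-concave by Borell's theorem. We now fix such an $r$.

\emph{Step 2: products and costs.} Let the null, middle and top products be $y(-\tau)$, $y(0)$ and $y(\tau)$. Measure money in units of $\tau r$, and put $\e=\tau/(2r)$. All estimates below are uniform in $\zeta$ as $\e\to0$. By Taylor's formula, an agent's gains from exchanging null for middle, and middle for top, are
$$g_1=s-\e H_-,\qquad g_2=s+\e H_+,$$
where $H_\pm(p)=2\int_0^1(1-t)\,\partial_t^2\beta(p,\pm\tau t)\,dt$ converge to $H$ in $C^2$. So $g_j=s+O(\e)$ on $S$. For $|s|\le s_0$ we have $g_j\to s$ in $C^2$ along meridians, and \eqref{H} gives a constant $K>0$ with
\begin{equation}\label{bend}
g_1''\ge K\e,\qquad g_2''\le-K\e .
\end{equation}
Let the three products cost $0$, $c_1$ and $c_1+c_2$, where $c_1=a+\lambda$, $c_2=a-\lambda$, and $\lambda$ is chosen to make
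\begin{equation}\label{barely}
\max_S\ \min\{g_1-c_1,\ c_2-g_2\}=\e^2 .
\end{equation}
Then $\lambda=O(\e)$. At cost prices the middle product is strictly preferred on an open set meeting $S$, so its efficient demand is positive.

Each meridian contains a point $\bar s=a+O(\e)$ at which $g_1+g_2=2a=c_1+c_2$. The two terms in \eqref{barely} agree there, so
\begin{equation}\label{costs}
c_1\ge g_1(\bar s)-\e^2,\qquad c_2\le g_2(\bar s)+\e^2 .
\end{equation}

\emph{Step 3: locating the prices.} Suppose that, along a sequence $\e\to0$, some optimal menu sells the middle product to a positive fraction of agents. It prices the null product at $0$, since otherwise all prices could be raised together. Write its other prices as $\rho_1$ and $\rho_1+\rho_2$, allowing $\rho_2=+\infty$. Buyers of the middle product have $g_1\ge\rho_1$ and $g_2\le\rho_2$, so $\rho_1\le\rho_2+O(\e)$. Consequently, up to errors $O(\e)$ in the thresholds, an agent buys a non-null product when $s>\rho_1$ and buys the top product when $s>\rho_2$. The profit is thus
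$$(\rho_1-c_1)\,\mu(\text{middle or top})+(\rho_2-c_2)\,\mu(\text{top})=R(\rho_1)+R(\rho_2)+O(\e).$$
Offering only the null and top products, both at price $0$, earns $2R(0)+O(\e)$. Optimality therefore forces $\rho_1,\rho_2\to0$.

\emph{Step 4: withdrawing the middle product.} We show that withdrawing it increases profit. Consider a meridian on which it has a positive mass of buyers. They form an interval $[\alpha_1,\alpha_2]$ near $s=0$, with $g_j(\alpha_j)=\rho_j$. Let $s_*$ be the point of this interval where $g_1-\rho_1=\rho_2-g_2$, and let $\omega_*>0$ be the common value. After the withdrawal, buyers above $s_*$ take the top product and those below take the null product. Conditionally on $\zeta$, profit changes by
\begin{multline}\label{gain}
(\rho_2-c_2)\int_{s_*}^{\alpha_2}f\,ds-(\rho_1-c_1)\int_{\alpha_1}^{s_*}f\,ds\\
=\int_0^{\omega_*}\Big[(\rho_2-c_2)\frac{f(s_2)}{g_2'(s_2)}-(\rho_1-c_1)\frac{f(s_1)}{g_1'(s_1)}\Big]d\omega .
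\end{multline}
Here $s_1\le s_*\le s_2$ are defined by $g_1(s_1)=\rho_1+\omega$ and $g_2(s_2)=\rho_2-\omega$. By \eqref{costs}, the integrand is at least $\Lambda_2(s_2)-\Lambda_1(s_1)-O(\e^2)$, where
$$\Lambda_j(s)=f(s)\,\frac{g_j(s)-g_j(\bar s)}{g_j'(s)}
=f(s)\Big[s-\bar s-\frac1{g_j'(s)}\int_{\bar s}^s(t-\bar s)\,g_j''(t)\,dt\Big].$$
Near $s=0$, the function $\Lambda_1$ converges in $C^1$ to $(s-a)f(s)$, whose derivative at $0$ is $f(0)>0$. Hence $\Lambda_1(s_1)\le\Lambda_1(s_2)$. Since $s_2-\bar s\to|a|>0$, the second formula for $\Lambda_j$ and \eqref{bend} give $\Lambda_2(s_2)-\Lambda_1(s_2)\ge K'\e$ for some constant $K'>0$.

Thus \eqref{gain} is positive on every such meridian once $\e$ is small. No other agents change their choices, so the withdrawal strictly increases profit. This contradiction shows that, for all small $\e$, no optimal menu sells the middle product.
\end{proof}

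\end{document}
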